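# Hebbian crosstalk in a row of neurons: a logarithmic law for the number of learned components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We couple $m$ Oja–Adams neurons by letting Hebbian updates spill over to other output neurons, and we study the averaged equations for positive definite input statistics. With nearest-neighbor crosstalk, the weight vectors at a stable equilibrium span at most $O(\log m)$ dimensions. For every error rate $0<E<1$, and given enough inputs, this order is attained on an open set of correlation matrices. If the crosstalk matrix may be any symmetric nonnegative matrix with positive diagonal, the largest dimension at a hyperbolic sink is the largest $r$ with $r(r+1)/2\le m$.

## 1. Introduction

A neuron trained by Oja's rule extracts the first principal component of its input (cf. [12]). Several independent neurons receiving the same input all extract that same component. Networks that find further components therefore include a mechanism, such as lateral inhibition or deflation, that pushes the neurons apart (cf. [6,16]).

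Botelho and Jamison [2] analyzed Adams' version of Oja's rule, in which a fraction $E$ of each update is misplaced according to a tridiagonal matrix. They showed that, when this matrix is positive definite, the neuron still selects one leading eigenvector. Their biological motivation is that an update intended for a pair of neurons may reach the neighbors of either one. Their network, like those in [14,15], has a single output, so only the neighbors of the input neuron take part.

In this paper we let the error reach neighboring output neurons as well. Each neuron then inherits part of its neighbors' updates, which should make the neurons more alike. We ask: *how many different components can a row of $m$ neurons retain when crosstalk is their only interaction?*

Results on related systems suggest that the answer is one. Unit vectors in dimension at least three, with isotropic symmetric attraction along a connected graph, have no stable state other than consensus (cf. [10,11]). Altafini [1] proved that Oja flows coupled through their mean have no stable state other than consensus on the first principal component. A second component is known in the physics of domain walls, where it appears at the Ising–Bloch transition (cf. [3]). Further nested structures, the Bloch lines and points, each use another spatial dimension (cf. [7]). We know of no earlier construction with arbitrarily many components on a chain, nor of an upper bound better than a dimension count of order $\sqrt m$.

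We show that, for the averaged rule with positive definite input statistics, the largest possible number has order $\log m$. The upper bound is uniform in the error rate and in the number of inputs. The lower bound holds for each $0<E<1$ and suitable inputs, and it comes from nesting walls on the chain itself. The logarithm is due to the tridiagonal form of the error matrix. For general symmetric nonnegative crosstalk we find the exact maximum over hyperbolic sinks, which is about $\sqrt{2m}$.

In Section 2, we define the network and the rank of an equilibrium. In Section 3, we treat nearest-neighbor crosstalk, proving the upper bound in 3.1 and the lower bound in 3.2. General crosstalk is studied in Section 4. In Section 5, we interpret the results and state their limitations.

## 2. Background and notation

The input $\xi\in R^n$ has correlation matrix $C$. Output neuron $j$, for $j=1,\dots,m$, has weight vector $\omega_j\in R^n$ and output $V_j=\omega_j\cdot\xi$. Crosstalk among inputs is described by an $n\times n$ matrix $S$, and crosstalk among outputs by an $m\times m$ matrix $T=[t_{jk}]$:

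$$\Delta\omega_j=\Big(\sum_k t_{jk}V_k\Big)S\xi-V_j^2\,\omega_j .$$

Averaging over the input, as in [2], gives

$$\frac{d\omega_j}{dt}=\sum_k t_{jk}\,SC\omega_k-(\omega_j\cdot C\omega_j)\,\omega_j. \tag{1}$$

Throughout, $C$ and $S$ are symmetric positive definite, and $T$ is symmetric with nonnegative entries and positive diagonal. The main example is Adams' matrix $T_E$, for $0<E<1$, with entries $1-E$ on the diagonal, $E/2$ next to it, and $0$ elsewhere. The matrix $S$ may be the identity, or an Adams matrix with error rate at most $1/2$. When $T=I$, system (1) consists of $m$ copies of the equation in [2].

We set $z_j=\sqrt C\,\omega_j$ and $B=\sqrt C S\sqrt C$. Then (1) becomes the gradient system

$$\frac{dz}{dt}=-G(z),\qquad G(z)_j=|z_j|^2z_j-B(Tz)_j, \tag{2}$$

with energy $\Phi(z)=\frac14\sum|z_j|^4-\frac12\sum t_{jk}\,z_j\cdot Bz_k$. The Hessian of $\Phi$ is the form

$$Q_z(y)=\sum_j\big(|z_j|^2|y_j|^2+2(z_j\cdot y_j)^2\big)-\sum_{j,k}t_{jk}\,y_j\cdot By_k .$$

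For fixed $S$, the matrix $B$ can have any positive spectrum: take $C=S^{-1/2}DS^{-1/2}$ with $D$ diagonal. We write $c_{\max}$ for the largest eigenvalue of $B$, and $R=\operatorname{diag}(|z_j|^2)$.

**Definition 2.1.** An equilibrium is *semistable* if $Q_z\ge0$, and a *sink* if $Q_z$ is positive definite. Its *rank* is the dimension of the span of $\omega_1,\dots,\omega_m$.

Every Lyapunov stable equilibrium is semistable, and every sink is exponentially attracting. The rank equals that of the output correlation matrix $[\langle V_jV_k\rangle]$. The next proposition shows that it counts learned eigenvectors, which are principal components when $S=I$.

**Proposition 2.1.** *Let $z$ be a semistable equilibrium of rank $r$.*

(1) *$3R-c_{\max}T\ge0$. In particular, $R$ is nonsingular.*

(2) *There are orthonormal eigenvectors $e_1,\dots,e_r$ of $B$, with eigenvalues $c_1\ge\dots\ge c_r\ge c_{\max}/3$, such that $z_j=\sum_a z_j^ae_a$. The sequences $z^a$ are linearly independent and $Rz^a=c_aTz^a$.*

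(3) *If $y_j=\sum_a y_j^ae_a$ is orthogonal to $z_j$ for every $j$, then $Q_z(y)=\sum_a y^a\cdot(R-c_aT)y^a$.*

**Proof.** For (1), evaluate $Q_z$ on sequences parallel to a leading eigenvector of $B$. The equilibrium equation then shows that the span $U$ of the $z_j$ satisfies $U\subseteq BU$, so $U$ is invariant. We take an orthonormal eigenbasis of $U$. Applying (1) to $z^r$ gives $c_r\ge c_{\max}/3$. Statement (3) is immediate. □

We also use the ground state identity. If $D$ is diagonal, $\psi$ has no zero entry and $(D-T)\psi=0$, then

$$\psi\phi\cdot(D-T)\psi\phi=\sum_{j<k}t_{jk}\psi_j\psi_k(\phi_j-\phi_k)^2, \tag{3}$$

where $\psi\phi$ is the entrywise product.

## 3. A particular case: Nearest neighbors

### 3.1. Stability study

In this subsection, $T$ is any symmetric tridiagonal matrix with positive entries on its three central diagonals, and $z$ is a semistable equilibrium of rank $r\ge2$.

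The eigenvalues of $R^{-1}T$ are simple, so $c_1>\dots>c_r$. Let $\sigma$ be the largest eigenvalue and $\psi$ a positive eigenvector for it. We set $\lambda_a=\sigma-1/c_a$. By Proposition 2.1,

$$3/c_{\max}\ge\sigma>\lambda_1>\dots>\lambda_r\ge0 .$$

We represent the chain as a loaded string (cf. [8]). Choose points $x_1<\dots<x_m$ with $x_{j+1}-x_j=(t_{j,j+1}\psi_j\psi_{j+1})^{-1}$, and let $\mu$ be the measure with mass $|z_j|^2\psi_j^2$ at $x_j$. Let $Z^a$ take the value $z_j^a/(\sqrt{c_a}\,\psi_j)$ at $x_j$, be linear between these points, and be constant beyond the two extreme ones.

For $a<b$, put $Z=(Z^a,\dots,Z^b)$ and $A=\operatorname{diag}(\lambda_a,\dots,\lambda_b)$. By (3),

$$-Z''=AZ\,\mu\quad\text{on the real line.}\tag{4}$$

In particular, $Z$ does not vanish identically on any interval. Moreover, for every compactly supported Lipschitz map $Y$ with $Y\cdot Z=0$,

$$\int|Y'|^2dx\ge\int Y\cdot AY\,d\mu. \tag{5}$$

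To see this, apply Proposition 2.1(3) to $y_j^i=\psi_jY^i(x_j)/\sqrt{c_i}$, use (3), and recall that linear interpolation minimizes the left side of (5).

We fix $\varepsilon=10^{-6}$. For a bounded open interval $I$, put

$$\tau(I)=\int_I\operatorname{dist}(x,\partial I)\,d\mu(x).$$

We call $I$ *$a$-short* if $\lambda_a\tau(I)\le\varepsilon$. Subintervals of an $a$-short interval are $a$-short.

The next lemma tests stability on the tangential projection of a constant vector, a device also used in [10,11]. Here the vector is chosen so that its projection is almost constant.

**Lemma 3.1.** *Let $\phi$ be a Lipschitz function supported in the closure of a union of $k$ adjacent $a$-short intervals. If $b=a+16k\le r$, then*

$$\int\phi'^2dx\ge\frac{\lambda_b}{4}\int\phi^2d\mu .$$

**Proof.** We write $\lambda=\lambda_a$.

*Step 1: comparison with linear functions.* On an $a$-short interval, let $Z_{\rm lin}$ and $h$ be the affine functions that agree with $Z$ and $|Z|$, respectively, at the endpoints. We claim that

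$$|Z|\le2h,\qquad|Z-Z_{\rm lin}|\le2\varepsilon h. \tag{6}$$

Let $\Gamma$ be the Dirichlet Green function of $-d^2/dx^2$ on the interval. For any positive affine function $\tilde h\ge h$,

$$\Gamma(x,y)\tilde h(y)\le\Gamma(y,y)\tilde h(x)\le\operatorname{dist}(y,\partial I)\,\tilde h(x).$$

Hence (4) gives $|Z-Z_{\rm lin}|\le\varepsilon\tilde h\sup(|Z|/\tilde h)$. Since $|Z_{\rm lin}|\le\tilde h$, the supremum is at most $2$. Letting $\tilde h$ decrease to $h$ proves (6).

*Step 2: subdivision.* For each given interval $(s,t)$, let $o$ minimize $|Z|$ on $[s,t]$. Cut $[s,o]$ and $[o,t]$ at their midpoints and discard degenerate pieces. This leaves at most $4k$ pieces. On each piece, we use as coordinate $x\in[0,l]$ the distance from the endpoint that is $s$, $o$ or $t$. Then

$$\lambda\int_{(0,l)}x\,d\mu\le\varepsilon .$$

We claim that each piece has a point $x_*\in[0,l]$ such that, for $0<x\le l$,

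$$\begin{aligned}|Z(y)|&\le8|Z(x)| &&\text{if }0\le y\le\max(x,x_*),\\ |Z(y)|&\le8(y/x)|Z(x)| &&\text{if }x_*\le y\le x.\end{aligned}\tag{7}$$

Suppose the piece starts at $o$. By (6), $|Z(y)|\le2|Z(x)|$ for $y\le x$. Let $x_*$ be the first point where $|Z|\ge8|Z(0)|$, or $l$ if there is none. The first inequality follows. If $x_*<x$ and $x_*\le y\le x$, then

$$4|Z(0)|\le|Z(y)|\le2|Z(0)|+2(y/x)|Z(x)|,$$

which gives the second.

Suppose the piece starts at $t$; the case of $s$ is symmetric. For a point $\zeta$ of the piece, (6) on $[o,t]$ gives $|Z(\zeta)|\le2|Z(t)|$ and

$$\tfrac12|Z(t)|\le|Z(\zeta)|+2\varepsilon|Z(t)|+\tfrac12|Z(o)|.$$

Thus $|Z(t)|\le4|Z(\zeta)|$, and (7) holds with $x_*=l$.

By (7), $Z(x)\ne0$ for $x>0$, and $Z(0)=0$ is possible only when $x_*=0$. The identity $xZ'(x)=Z(x)-Z(0)+\int_{(0,x)}y\,dZ'(y)$, with (4) and (7), gives

$$x|Z'(x)|\le10|Z(x)|\quad\text{almost everywhere.}\tag{8}$$

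*Step 3: the test direction.* Choose a unit vector $v\in R^{16k+1}$ such that $g=v\cdot Z$ satisfies, on every piece,

$$g(0)=g(x_*)=g'(x_*-)=g'(x_*+)=0 .$$

These are at most $16k$ linear conditions. Put $\alpha=(v\cdot Av)^{1/2}$, so that $\lambda_b\le\alpha^2\le\lambda$ and $|v\cdot AZ|\le\alpha\sqrt\lambda\,|Z|$. On a piece, define

$$F(x)=\int_{(0,l)}\min(1,y/x)\,d\mu(y),$$

and note that $xF(x)\le\varepsilon/\lambda$.

We integrate (4) from $x_*$. For $x>x_*$, both $|g'(x)|$ and $|g(x)|/x$ are at most $\alpha\sqrt\lambda\int_{(x_*,x)}|Z|\,d\mu$. For $x<x_*$, both are at most $\alpha\sqrt\lambda\int_{(0,x_*)}\min(1,y/x)|Z(y)|\,d\mu(y)$. In either case (7) yields

$$|g'(x)|,\ \ |g(x)|/x\ \le\ 8\alpha\sqrt\lambda\,F(x)\,|Z(x)|. \tag{9}$$

Let $X=v-gZ/|Z|^2$. The function $g$ vanishes near any zero of $Z$ in the pieces, and we set $X=v$ there. Then $X$ is Lipschitz, $X\cdot Z=0$ and $|X|\le1$. From (8) and (9),

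$$|X'|\le88\,\alpha\sqrt\lambda\,F,\qquad(X\cdot AX)^{1/2}\ge(1-8\varepsilon)\alpha. \tag{10}$$

*Step 4: the energy.* Let $\|\cdot\|$ and $\|\cdot\|_\mu$ be the $L^2$ norms for $dx$ and $\mu$, taken first on one open piece, of mass $M$. The inequalities of Minkowski, Hardy and Cauchy–Schwarz give

$$\|F\|\le\int\sqrt{2y}\,d\mu\le(2M\varepsilon/\lambda)^{1/2},\qquad\|(\phi-\phi(0))F\|\le2(\varepsilon/\lambda)\|\phi'\|,$$

$$|\phi(0)|\sqrt M\le\|\phi\|_\mu+(\varepsilon/\lambda)^{1/2}\|\phi'\| .$$

Therefore

$$\alpha\sqrt\lambda\,\|\phi F\|\le\sqrt{2\varepsilon}\,\alpha\|\phi\|_\mu+4\varepsilon\|\phi'\|.$$

Summing squares over the pieces gives the same inequality for the norms on the whole line. Now (5), applied to $Y=\phi X$, and (10) imply

$$(1-8\varepsilon)\alpha\|\phi\|_\mu\le\|\phi'\|+88\big(\sqrt{2\varepsilon}\,\alpha\|\phi\|_\mu+4\varepsilon\|\phi'\|\big).$$

Hence $\alpha\|\phi\|_\mu\le2\|\phi'\|$. □

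**Lemma 3.2.** *There is an absolute constant $p$ such that $\lambda_{a+p}\le\lambda_a/2$ whenever $a+p\le r$.*

**Proof.** Let $q=16/\varepsilon$ and $p=16(4q+2)$. Let $d$ be the least number of the form $2^i$, with $i$ an integer, for which some closed interval $I_0$ of length $d$ has $\lambda_ad\,\mu(I_0)\ge\varepsilon$. Every interval of length $d/2$ is then $a$-short.

Let $\phi$ equal $1$ on $I_0$ and decrease linearly to $0$ over a distance $qd$ on each side. Its support consists of $4q+2$ intervals of length $d/2$. We have $\int\phi'^2=2/(qd)$ and $\int\phi^2d\mu\ge\varepsilon/(\lambda_ad)$. Lemma 3.1 gives $\lambda_{a+p}\le8\lambda_a/(q\varepsilon)=\lambda_a/2$. □

**Theorem 3.1.** *There are absolute constants $K_0$ and $p$ with the following property. If $T$ is symmetric and tridiagonal, with positive entries on its three central diagonals, then every semistable equilibrium of (1) has rank*

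$$r\le K_0\log_2(2m).$$

*Its learned eigenvalues satisfy $c_a-c_r\le3\cdot2^{-\lfloor(a-1)/p\rfloor}c_{\max}$.*

**Proof.** The second statement follows from Lemma 3.2, since $c_a-c_r=c_ac_r(\lambda_a-\lambda_r)$.

Put $p'=32+26p$, and let $b=a+p'\le r$. We claim that an interval $I=(s,t)$ that is not $b$-short contains two disjoint intervals that are not $a$-short.

By continuity, there is $c\in I$ with $\tau((s,c))=\tau((c,t))=:\tau_1$. Suppose these two intervals are $a$-short. Lemma 3.2 gives $\lambda_a\ge8\lambda_b$, so $\tau_1<\tau(I)/8$.

On $I$, write $\delta(x)=\operatorname{dist}(x,\partial I)$, and let $d=\delta(c)$. If $|x-c|\ge\delta(x)/2$, then $\delta(x)\le2\operatorname{dist}(x,\{s,c,t\})$. Otherwise $2d/3<\delta(x)<2d$. Consequently

$$\tau(I)\le4\tau_1+2d\,\mu\{x\in I:\delta(x)\ge2d/3\}.$$

The function $\phi=\min(1,3\delta/(2d))$, extended by zero, therefore has $\int\phi'^2=3/d$ and $\int\phi^2d\mu>\tau(I)/(4d)$. Lemma 3.1 with $k=2$ gives

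$$\lambda_{a+32}<48/\tau(I)<48\lambda_b/\varepsilon<2^{26}\lambda_b .$$

This contradicts Lemma 3.2 and proves the claim.

Since $\lambda_{r-1}>0$, a sufficiently large interval is not $(r-1)$-short. Iterating the claim produces $2^{\lfloor(r-2)/p'\rfloor}$ disjoint intervals of positive mass. The measure $\mu$ has only $m$ atoms, and the bound on $r$ follows. □

### 3.2. Constructing sinks

We now fix $0<E<1$ and take $T=T_E$ and $B=\operatorname{diag}(1,c_2,\dots,c_r)$. We also consider (2) on the integers and on the half-line $j\ge1$. On these sets, $\|\cdot\|$ is the $\ell^2$ norm, energies are measured from a reference state, and a sink is required to satisfy $Q_z(y)\ge g\|y\|^2$ for some *gap* $g>0$. The letter $K$ and all implied constants depend only on $E$, and never on $r$.

We use the standard pitchfork bifurcation (cf. [9]) in the following form. Suppose a critical point has a nonnegative Hessian with one-dimensional kernel, coercive on a complement. Suppose the energy reduced to the kernel is even, with positive quartic coefficient. When a parameter makes the quadratic coefficient cross to negative values, two nearby minima with coercive Hessian appear.

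**Lemma 3.3.** (1) *On the half-line there is a sequence $\bar u$, tending exponentially to $1$, such that $\bar ue_1$ is a sink with gap $(1-c)/2$ whenever $0<c_a\le c<1$ for all $a\ge2$.*

(2) *There is $c_*\in(1/3,1)$ such that, for $r=2$ and $c_2$ slightly larger than $c_*$, the system on the integers has a sink with $z^2>0$ and $z_j\to\pm e_1$ as $j\to\pm\infty$.*

**Proof.** We solve $u_j^3=(Tu)_j$ for $j\ge1$, with boundary condition $u_0=0$ or $u_0=-u_1$. After the boundary term is moved to the left side, monotone iteration from the supersolution $1$ converges to a solution lying above every subsolution with values in $[0,1]$.

For $u_0=0$, the constant $\sqrt{1-E/2}$ is a subsolution, and we call the solution $\bar u$. For $u_0=-u_1$, both the constant $\sqrt{1-E}$ and the sequence $(0.5,\,0.85,\,0.85,\dots)$ are subsolutions. We call this solution $u$ and extend it by $u_{1-j}=-u_j$. In both cases, the difference $s_j$ between $1$ and the solution is bounded and satisfies $\frac E2(s_{j-1}-2s_j+s_{j+1})\ge\frac34s_j\ge0$ for $j\ge2$. Hence it decays exponentially.

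(1) Here $R=\operatorname{diag}(\bar u_j^2)\ge1/2$ and $T\le I$, so $3R-T\ge1/2$. Also $R-T\ge0$ by (3), so $R-c_aT\ge(1-c_a)R$. These operators are the blocks of the Hessian.

(2) Now let $R=\operatorname{diag}(u_j^2)$. We have

$$y\cdot(3R-T)y=\frac E2\sum(y_{j+1}-y_j)^2+\sum(3u_j^2-1)y_j^2 .$$

For $j\ne0,1$, we have $3u_j^2-1>1.16$. For $j=0,1$, we have $3u_j^2-1\ge\max(2-3E,-1/4)$. Thus $3R-T$ is coercive if $E<2/3$. It is also coercive if $E\ge2/3$, because $\frac13(y_2-y_1)^2-\frac14y_1^2+1.16\,y_2^2$ is positive definite.

Define $1/c_*=\sup\,(y\cdot Ty)/(y\cdot Ry)$. Coercivity gives $c_*>1/3$. Since $u_j^2\le1$, with strict inequality at $j=1$, a wide tent function gives $c_*<1$. As $R-I$ is compact, zero is the lowest eigenvalue of $R-c_*T$ and is isolated and simple. Its eigenvector $\psi$ is positive and satisfies $\psi_{1-j}=\psi_j$.

At $c_2=c_*$, the Hessian at $ue_1$ has kernel spanned by $\psi e_2$. The reduced energy is even, and its quadratic coefficient decreases through zero as $c_2$ increases. Its quartic coefficient is

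$$\min_w\Big[\tfrac12\,w\cdot(R-T)w+\sum_j\big(u_jw_j+\tfrac12\psi_j^2\big)^2\Big].$$

The minimizer is $w=-(3R-T)^{-1}(u\psi^2)$, so $w_{1-j}=-w_j$. In identity (3) for $w=u\phi$, the only negative coefficient belongs to the edge $\{0,1\}$, and there $\phi_0=\phi_1$. The first term is therefore positive unless $w=0$, and in that case the second term is positive.

The pitchfork gives the required sink. Its second component is a null vector of a small perturbation of $R-c_*T$. It is therefore the ground state of that perturbation, and may be taken positive. □

Define $\kappa>0$ by $c_*(1-E+E\cosh\kappa)=1$. With $w=z-e_1$, the equilibrium equation reads $w_{j-1}+w_{j+1}=Dw_j+O(|w_j|^2)$, where

$$D=\operatorname{diag}\big(2+4/E,\ 2+\tfrac2E(c_2^{-1}-1),\ \dots,\ 2+\tfrac2E(c_r^{-1}-1)\big).$$

For $c_a=c_*$, the $a$th entry is $2\cosh\kappa$, which is smaller than the first entry. We may therefore fix $\varepsilon_0,g_0>0$, with $1/3<c_*-\varepsilon_0$ and $c_*+\varepsilon_0<1$, so that the following statements hold whenever $|c_a-c_*|\le\varepsilon_0$ for all $a\ge2$ and $|z_j-e_1|\le2\varepsilon_0$:

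- **(a)** $|z_j|^2I+2z_jz_j^{\rm t}-B\ge2g_0$.
- **(b)** At an equilibrium, $|w_{j-1}|+|w_{j+1}|\ge2\cosh(0.99\kappa)\,|w_j|$.
- **(c)** At an equilibrium, $z^a_{j-1}+z^a_{j+1}=q_j^az_j^a$ for $a\ge2$, with $2\cosh(0.99\kappa)\le q^a_j\le2\cosh(1.01\kappa)$.

The same holds near $-e_1$, by symmetry. From now on, all $c_a$ with $a\ge2$ lie in this range.

**Lemma 3.4.** *There is $\beta>0$, depending only on $E$, with the following property. Let an interval of integers be cut into consecutive cells. Let $|\hat z_j|\le2$, and suppose $\hat z_j$ is within $2\varepsilon_0$ of $e_1$ or $-e_1$ at all sites within distance $d/2$ of a site adjacent to a cut. Let $\mathcal Y$ be a subspace of $\ell^2$ defined by linear conditions on individual sites. Suppose $Q_{\hat z}(y)\ge g\|y\|^2$, with $0<g\le g_0$, for all $y\in\mathcal Y$ supported in one cell.*

(1) *Then $Q_{\hat z}(y)\ge(g-Ke^{-\beta d})\|y\|^2$ on $\mathcal Y$.*

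(2) *If $\mathcal Y=\ell^2$ and $\|G(\hat z)\|+e^{-\beta d}\le g^2/K$, there is a sink within distance $K\|G(\hat z)\|/g$ of $\hat z$.*

**Proof.** Let $\chi_0(j)=e^{-\beta\operatorname{dist}(j)}$, where the distance is taken to the sites adjacent to cuts. For $i\ge1$, let $\chi_i=(1-\chi_0^2)^{1/2}$ on the $i$th cell and $\chi_i=0$ elsewhere. The IMS localization formula (cf. [4]) reads

$$Q_{\hat z}(y)=\sum_{i\ge0}Q_{\hat z}(\chi_iy)-\frac E2\sum_{i,j}\big(\chi_i(j+1)-\chi_i(j)\big)^2\,y_j\cdot By_{j+1}.$$

For $\beta\le1$, we have $\sum_i(\chi_i(j+1)-\chi_i(j))^2\le K\beta\,\chi_0(j)\chi_0(j+1)$. The last term is thus at most $K\beta\|\chi_0y\|^2$ in absolute value. By (a) and $T\le I$,

$$Q_{\hat z}(\chi_0y)\ge2g_0\|\chi_0y\|^2-Ke^{-\beta d}\|y\|^2.$$

Choosing $K\beta\le g_0$ proves (1).

Under the hypotheses of (2), the Hessian is at least $g/4$ on a ball around $\hat z$ whose radius is a constant multiple of $g$. The energy is strongly convex there, and the bound on $G(\hat z)$ places its minimum in the interior, at the stated distance. □

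**Definition 3.1.** A *defect of rank $r\ge2$ and size $L$*, where $L$ is a positive integer, is an equilibrium $z\in e_1+\ell^2$ on the integers such that:

1. $c_*+\varepsilon_0\ge c_2>\dots>c_r\ge c_*-\varepsilon_0+2e^{-L}$;
2. $|z_j-e_1|\le\varepsilon_0$ for $|j|\ge L$;
3. $z^r>0$, and $z_0^a\ge e^{-L}$ for $2\le a\le r$;
4. $z$ is a sink with gap $e^{-L}$.

A defect of rank two exists. Let $\zeta$ be the sink of Lemma 3.3(2), whose tails decay exponentially by (b). For large $d$, Lemma 3.4(2) applies to $\hat z_j=\zeta_{|j|-d}$, with one cut between $0$ and $1$. The second component of the resulting sink is positive on fixed windows around $\pm d$. Outside these windows (c) holds with $q_j^2>2$, so the maximum principle makes this component positive everywhere. All four conditions then hold for some $L$.

To raise the rank, we place four copies of a defect far apart and rotate them into a new direction. The next lemma supplies the angles.

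**Lemma 3.5.** *For some $\gamma>0$, the function*

$$f(\theta)=-\sum_{i=0}^2\cos(\theta_{i+1}-\theta_i)+\gamma\sum_{i=0}^3\sin^2\theta_i$$

*has a nondegenerate local minimum $\theta^*\in(0,\pi)^4$ with $\theta_0^*<\pi/2$.*

**Proof.** Put $\theta=(x_0,x_1,\pi-x_2,\pi-x_3)$. Then

$$f=-\cos(x_1-x_0)+\cos(x_1+x_2)-\cos(x_3-x_2)+\gamma\sum\sin^2x_i,$$

which is even in $x$. Its Hessian at $0$ has eigenvalues $2\gamma-\sqrt2$, $2\gamma$, $2\gamma+\sqrt2$ and $2\gamma+2$. The first has eigenvector $(t,1,1,t)$, with $t=\sqrt2-1$. At $\gamma=1/\sqrt2$, the quartic coefficient along this vector is

$$\frac{16-2(1-t)^4}{24}-\frac{\sqrt2}{3}(1+t^4)=3-2\sqrt2>0 .$$

Since $f$ has no cubic terms, this is also the reduced quartic coefficient. For $\gamma$ slightly below $1/\sqrt2$, there is a nondegenerate minimum $x=s(t,1,1,t)+O(s^3)$ with $s>0$ small. □

The next proof is a Lyapunov–Schmidt reduction of the kind used for concentrated states in [5]. We need its constants to be uniform in the rank.

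**Proposition 3.1.** *If there is a defect of rank $r$ and size $L$, then there is a defect of rank $r+1$ and size at most $KL$.*

**Proof.** Let $z$ be the defect, $w=z-e_1$ and $\psi=z^r$. The maximum principle gives $|z_j|\le1$. The equation for $\psi$ then gives $\psi_{j\pm1}\le6\psi_j/E$. By (b), (c) and comparison with exponentials, each outward step in the region $|j|\ge L$ multiplies $|w_j|$ by at most $e^{-0.99\kappa}$, and multiplies $\psi_j$ by a factor in $[e^{-1.01\kappa},e^{-0.99\kappa}]$. Hence

$$|w_j|\le e^{KL-0.99\kappa|j|},\qquad\psi_j\ge e^{-KL-1.01\kappa|j|},\qquad\frac{\psi_j}{\psi_k}\le e^{KL-0.99\kappa|j-k|}, \tag{11}$$

the last inequality holding for $k$ between $0$ and $j$.

Let $d=NL$ and $\eta=e^{-\kappa d}$, where $N$ is a large integer depending only on $E$. Each factor of the form $Kd\,e^{KL}$ that occurs below is then at most $\eta^{-0.001}$.

*Step 1: four copies.* Add a direction $e_{r+1}$, at first with $c_{r+1}=c_r$. Denote the corresponding matrix, energy and gradient by $B_0$, $\Phi_0$ and $G_0$. Let $U(\theta)$ be the rotation through $\theta$ from $e_r$ toward $e_{r+1}$. Define

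$$w^{(i)}_j=U(\theta_i)w_{j-2id},\qquad\hat z(\theta)=e_1+\sum_{i=0}^3w^{(i)} .$$

Let $\Lambda_i$ be the cell $(2i-1)d<j\le(2i+1)d$, with the first and last cells extended to infinity. For $y\in\ell^2$,

$$\Phi_0(e_1+y)=\tfrac12\,y\cdot Hy+\sum_jP(y_j),$$

where $H=\operatorname{diag}(3,1,\dots,1)-B_0T$ and $P(y)=y^1|y|^2+\frac14|y|^4$. Each copy solves $Hw^{(i)}=-\nabla P(w^{(i)})$.

We use two consequences of (11). First, $\sum_j|w_j^{(i)}||w_j^{(i')}|\le\eta^{1.97}$ for $i\ne i'$, and therefore $\|G_0(\hat z)\|=O(\eta^{1.97})$. Second, a product of three factors $|w_j^{(\cdot)}|$, at least two of which belong to copies other than the $i$th, has sum $O(\eta^{2.95})$ over $\Lambda_i$.

On $\Lambda_i$, expand $P$ around $w^{(i)}$. Up to $O(\eta^{2.95})$, the energy $\Phi_0(\hat z)$ is a constant plus the sum, over pairs $i<i'$, of

$$\sum_{j\notin\Lambda_i}(Hw^{(i)})_j\cdot w_j^{(i')}-\sum_{j\in\Lambda_{i'}}w_j^{(i)}\cdot(Hw^{(i')})_j .$$

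Since $|(Hw^{(i)})_j|\le K|w^{(i)}_j|^2$, both ranges of summation can be replaced by $j>j_0=(i+i')d$ with the same error. Summation by parts then gives

$$-\frac E2\Big(w^{(i)}_{j_0}\cdot B_0w^{(i')}_{j_0+1}-w^{(i)}_{j_0+1}\cdot B_0w^{(i')}_{j_0}\Big).$$

This is $O(\eta^3)$ unless $i'=i+1$. In that case it equals a constant minus $J\cos(\theta_{i+1}-\theta_i)$, where

$$J=\frac{Ec_r}2\big(\psi_d\psi_{1-d}-\psi_{d+1}\psi_{-d}\big).$$

The bounds on consecutive ratios of $\psi$, together with (11), give $\eta^{2.03}\le J\le\eta^{1.97}$.

Let $M=\psi\cdot T\psi=c_r^{-1}\sum|z_j|^2\psi_j^2\ge e^{-4L}$. We now change the new eigenvalue to

$$c_{r+1}=c_r-\delta,\qquad\delta=2\gamma J/M\le\eta^{1.96}.$$

This adds $\frac\delta2\,\hat z^{r+1}\cdot T\hat z^{r+1}$ to the energy of $\hat z$. Therefore, uniformly in $\theta$,

$$\Phi(\hat z(\theta))=\text{const}+Jf(\theta)+O(\eta^{2.9}),\qquad\|G(\hat z(\theta))\|\le\eta^{1.9}. \tag{12}$$

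*Step 2: transverse directions.* Let $\mathcal Y$ be the subspace defined by the four conditions $y_{2id}\cdot U(\theta_i^*)e_{r+1}=0$. For $y\in\mathcal Y$ supported in $\Lambda_i$, we undo the translation and rotation of the $i$th copy. Up to $O(\eta^{0.9})\|y\|^2$, the form $Q_{\hat z(\theta^*)}(y)$ becomes

$$Q_z(y^1,\dots,y^r)+y^{r+1}\cdot(R-c_rT)y^{r+1},\qquad\text{with }y_0^{r+1}=0 .$$

For finitely supported $y$, identity (3) writes the second term as $\frac12c_rE\sum h_k^2$, where

$$h_k=\sqrt{\psi_k\psi_{k+1}}\,\big(y^{r+1}_{k+1}/\psi_{k+1}-y_k^{r+1}/\psi_k\big).$$

For $j>0$, we have $y_j^{r+1}=\sum_{0\le k<j}\psi_j(\psi_k\psi_{k+1})^{-1/2}h_k$, and there is a similar formula for $j<0$. By (11) and Young's inequality, $\|y^{r+1}\|\le e^{KL}\|h\|$. Density, the gap of $z$ and Lemma 3.4(1) now give

$$Q_{\hat z(\theta^*)}(y)\ge e^{-KL}\|y\|^2\quad\text{for }y\in\mathcal Y. \tag{13}$$

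*Step 3: an exact equilibrium.* Put $\Psi(\theta,y)=\Phi(\hat z(\theta)+y)$, for $y\in\mathcal Y$ with $\|y\|\le\eta^{1.5}$. By (12), uniformly in $\theta$,

$$\Psi-\text{const}-Jf=O(\eta^{2.9}),\qquad\partial_y\Psi=O(\eta^{1.5}).$$

For fixed $y$, both expressions are trigonometric polynomials of degree at most four in each $\theta_i$. Their first two derivatives in $\theta$ therefore obey the same bounds.

Use the variables $\vartheta=\sqrt J(\theta-\theta^*)$ and $y$, on the ball $|\vartheta|^2+\|y\|^2\le\eta^3$. There $|\theta-\theta^*|\le\eta^{0.485}$, and the Hessian of $\Psi$ equals

$$f''(\theta^*)\oplus Q_{\hat z(\theta^*)}|_{\mathcal Y}+O(\eta^{0.4}).$$

By Lemma 3.5 and (13), it is at least $\eta^{0.01}$. The gradient at the center is $O(\eta^{1.88})$. Hence $\Psi$ has a minimum in the interior of the ball. Let $z'$ be the corresponding point $\hat z(\theta)+y$.

The four functionals defining $\mathcal Y$, evaluated on the vectors $\partial\hat z/\partial\theta_i$, form the invertible matrix $\psi_0I+O(\eta^{0.4})$. The derivative of $(\vartheta,y)\mapsto\hat z(\theta)+y$ is therefore an isomorphism onto $\ell^2$, and its norm is at most $\eta^{-1.1}$. It follows that $z'$ is an equilibrium and a sink with gap $\eta^3$.

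*Step 4: the remaining conditions.* We have $z'_j=\hat z_j(\theta^*)+O(\eta^{0.4})$, uniformly in $j$. Thus $|z_j'-e_1|\le\varepsilon_0$ for $|j|\ge7d$. Since $0<\theta_0^*<\pi/2$, the components of $z'_0$ with indices $2,\dots,r+1$ are all at least $\eta$.

Since $\sin\theta_i^*>0$, the last component of $z'$ is positive on the windows $|j-2id|\le L$. Elsewhere $|z_j'-e_1|\le2\varepsilon_0$, so (c) and the maximum principle make it positive everywhere. Finally, $0<\delta\le e^{-L}$. Hence $z'$ is a defect of size $\lceil7+3\kappa\rceil d$. □

**Theorem 3.2.** *For each $0<E<1$ there is a constant $K_E$ with the following property. Let $n\ge r\ge2$ and $m\ge K_E^{\,r}$, let $T=T_E$, and let $S$ be any symmetric positive definite $n\times n$ matrix. For a nonempty open set of correlation matrices $C$, system (1) has a sink of rank $r$. Its learned components are the $r$ leading eigenvectors of $B$.*

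**Proof.** By Proposition 3.1, there is a defect $z$ of rank $r$ and size $L\le K^r$. Let $d=NL$, with $N$ large and depending only on $E$, and let $m\ge4d$. Define

$$\hat z_j=\begin{cases}\bar u_je_1,&1\le j\le d,\\ z_{j-2d},&d<j\le m-d,\\ \bar u_{m+1-j}e_1,&m-d<j\le m.\end{cases}$$

The residual $G(\hat z)$ is supported next to the two cuts and has norm at most $e^{KL-d/K}$. On each cell, the Hessian has gap at least $e^{-KL}$. Lemma 3.4(2) gives a sink at distance less than $e^{-L}$ from $\hat z$. Its $r$ components are nonzero and belong to distinct eigenvalues, so its rank is $r$.

If $n>r$, we complete $B$ with eigenvalues equal to $1/4$. The equilibrium remains a sink, since $R-T/4\ge R/4$ by Proposition 2.1(1). As noted in Section 2, this spectrum is realized by some $C$.

A sink persists under small changes of $C$, and its rank cannot drop. The additional eigenvalues remain below $c_{\max}/3$, so by Proposition 2.1(2) they are not learned. □

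## 4. General case

We now allow any symmetric $T$ with nonnegative entries and positive diagonal. Its row sums are not prescribed. The upper bound below is the dimension count familiar from semidefinite programming (cf. [13]). The main point is that it is attained although no coupling is negative.

**Theorem 4.1.** *Every sink of (1) has rank $r$ with $r(r+1)/2\le m$. Conversely, if $r\ge1$, $r(r+1)/2\le m$ and $r\le n$, then for each symmetric positive definite $S$ there are $C$ and a positive definite $T$ with nonnegative entries for which (1) has a sink of rank $r$.*

**Proof.** Consider the perturbations with $y^a\in\operatorname{span}(z^a,\dots,z^r)$ for every $a$. They form a space of dimension $r(r+1)/2$. On this space $y^a\cdot(R-c_aT)y^a\le0$, because $z^b$ is an eigenvector of $R^{-1}T$ with eigenvalue $1/c_b\ge1/c_a$ for $b\ge a$. If the dimension exceeds $m$, the space contains a nonzero $y$ with $y_j\cdot z_j=0$ for all $j$. Then $Q_z(y)\le0$, so $z$ is not a sink.

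For the converse, we first work with unit vectors $\nu_j\in R^r$ and the function

$$\mathcal E(\nu)=-\tfrac12\sum_{j,k}J_{jk}\,\nu_j\cdot\nu_k-\tfrac12\sum_jM_j\,\nu_j\cdot A\nu_j .$$

Here $J$ is symmetric and nonnegative with zero diagonal, $M=\operatorname{diag}(M_j)$ is a matrix of nonnegative masses, and $A=\operatorname{diag}(A_a)$. At a critical point there is a diagonal matrix $\Lambda$ of multipliers with $(\Lambda-J-A_aM)\nu^a=0$. The Hessian is $\sum_ay^a\cdot(\Lambda-J-A_aM)y^a$, restricted to $y_j\perp\nu_j$.

We claim that, with $r(r+1)/2$ vectors of which exactly $r$ have positive mass, there is a nondegenerate local minimum that spans $R^r$ and at which $\Lambda-J$ is positive definite on the massless indices. The case $r=1$ is trivial.

Given such data for $r$, add a coordinate $0$. Choose $\epsilon>0$ so small that $D=(I+\epsilon A)^{-1}$ and $\Lambda-J+M/\epsilon$ are positive definite. We modify the data as follows:

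- Replace $A$ by $0\oplus(-D)$.
- For each index $i$ with $M_i>0$, add an index $i'$ of mass $\epsilon N^2/M_i$.
- Add one further index $*$ of mass $N^4$.
- For each such $i$, set $J_{ii'}=J_{i*}=N$.
- Reset all the old masses to zero.

We continue to write $M_i$ for the original masses. Use local coordinates $x_i,x_*\in R^r$ given by

$$\nu_{i'}=\Big(\sqrt{1-|x_i|^2/N^2},\ x_i/N\Big),\qquad\nu_*=\Big(-\sqrt{1-|x_*|^2/N^4},\ x_*/N^2\Big).$$

As $N\to\infty$, we have $N(\nu_{i'}+\nu_*)\to(0,x_i)$. Let $\bar\nu_i$ denote the last $r$ coordinates of $\nu_i$. The new function converges locally in $C^2$ to

$$-\tfrac12\sum_{\rm old}J_{jk}\,\nu_j\cdot\nu_k+\sum_i\Big(\frac{\epsilon}{2M_i}\,x_i\cdot Dx_i-\bar\nu_i\cdot x_i\Big)+\tfrac12\,x_*\cdot Dx_* .$$

This is strictly convex in the variables $x$, with minimum at $x_*=0$ and $x_i=(M_i/\epsilon)(I+\epsilon A)\bar\nu_i$. Eliminating them leaves, up to a constant, the old function $\mathcal E$ with $A$ replaced by $(-1/\epsilon)\oplus A$.

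The old minimum is a critical point of this function. Its Hessian is the direct sum of the old Hessian and $\Lambda-J+M/\epsilon$, so it is positive definite. For large $N$, the new function therefore has a nondegenerate minimum nearby, and this minimum spans $R^{r+1}$. The multipliers at the old indices tend to $\Lambda+M/\epsilon$, which gives the required positivity on the massless indices. We added $r+1$ vectors, and they are exactly the ones with positive mass. This proves the claim.

If $m>r(r+1)/2$, we add uncoupled vectors of positive mass along the leading eigenvector of $A$, whose eigenvalue is simple. By nondegeneracy, we may then replace all zero masses by small positive ones. For a new small $\epsilon>0$, set

$$R=M^{1/2},\quad z_j=M_j^{1/4}\nu_j,\quad c_a=(1-\epsilon A_a)^{-1},\quad T=R-\epsilon R^{-1/2}(\Lambda-J)R^{-1/2}.$$

Then $T$ is positive definite with nonnegative entries, $R=\operatorname{diag}(|z_j|^2)$, and

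$$R-c_aT=\epsilon c_a\,R^{-1/2}(\Lambda-J-A_aM)R^{-1/2}.$$

Thus $z$ is an equilibrium of rank $r$. Its Hessian is the sum of $2\sum(z_j\cdot y_j)^2$ and $\epsilon$ times a second form. As $\epsilon\to0$, the second form converges to one that is positive definite on the kernel of the first. Hence $z$ is a sink for small $\epsilon$. If $n>r$, we complete $B$ with eigenvalues $c_{\max}/4$, as in Theorem 3.2. □

## 5. Conclusions

We have extended Adams' rule to a row of output neurons and asked how many components it can retain. For each fixed error rate, Theorems 3.1 and 3.2 show that the maximum rank of a stable equilibrium, over all positive definite inputs of all dimensions, has order $\log m$. Without crosstalk among the outputs, this rank is one whenever the leading eigenvalue is simple. Theorem 4.1 shows that general nonnegative crosstalk permits about $\sqrt{2m}$ components, so the logarithm reflects the geometry of the row.

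The mechanism is a hierarchy of sign conflicts. Neighbors that have learned opposite signs of one component partly cancel each other's updates, and this leaves room for a second component. The sites carrying that component can disagree about its sign in turn, which leaves room for a third. In the construction, each step multiplies the length of the row by a constant. Theorem 3.1 shows that no arrangement on a row avoids this exponential cost.

These equilibria are local minima only. When $c_{\max}$ is simple, every global minimum has rank one, as one sees by replacing each $z_j$ with $|z_j|$ times a leading unit eigenvector. On a row, high rank also forces some learned eigenvalues to be exponentially close, by Theorem 3.1. We have not estimated the basins of attraction or treated the unaveraged stochastic rule. Our constants are large, and the best constant in the logarithmic law remains open.
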